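# Nash equilibria in adversarial sequential hypothesis testing over compact classes: existence, characterization, and attacks with memory

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A defender tests sequentially whether data come from $p\in\mathcal P$ or from $q\in\mathcal Q$ and is paid in error exponents per sample, while an adversary selects $(p,q)$ at a cost. Cao, Zhang, and Zou (2022) found an asymptotic Nash equilibrium of this game under a fixed-point condition that can fail. We solve the game asymptotically for disjoint weakly compact classes on a Polish space and bounded lower semicontinuous costs, assuming that one pair has finite divergences. An equilibrium in mixed strategies always exists, and the equilibrium attacks are exactly the minimizers of a variational functional. For finite continuous divergences, we give a necessary and sufficient condition for a pure equilibrium, which is strictly weaker than the earlier sufficient condition. We then let the adversary use the past observations and pay its cost per sample. An asymptotic equilibrium exists whenever the closed convex hulls of the classes are disjoint. If the divergences are also bounded, Markov attacks approach it exponentially fast in their order.

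**KEYWORDS** Adaptive adversary; Nash equilibrium; non-zero-sum game; sequential test

**SUBJECT CLASSIFICATIONS** 62L10; 62C20; 91A05

## 1. INTRODUCTION

An attacker who tampers with a monitored data stream faces a trade-off, because attacks that are harder to detect are usually more expensive. The operator of the detector knows this and can tune the test to the attacks that are worth their cost. Zhang and Zou (2020) and Cao, Zhang, and Zou (2022) modeled this interaction as a non-zero-sum game. The adversary chooses the distributions $p\in\mathcal P$ and $q\in\mathcal Q$ of the data under the two hypotheses, and the defender chooses a sequential test.

The main theorem of Cao, Zhang, and Zou (2022) says that a pair $(p^*,q^*)$ and its sequential probability ratio test (SPRT) form an asymptotic Nash equilibrium, provided that the pair solves a certain fixed-point problem and satisfies drift and moment conditions. Those authors point out that such a pair may not exist, and they leave adversaries with memory for future work. We address both questions.

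Several related problems have been solved. Yasodharan and Loiseau (2019) proved the existence of mixed equilibria in a fixed-sample game with attack costs, and we borrow their reduction to a zero-sum game. Pan, Li, and Tan (2022) found an asymptotic equilibrium of a sequential game on a finite alphabet without costs. Their payoff involves a nominal error level common to all attacks. For a common level, the optimal rates of one-sided tests are now known in great generality (Ram and Ramdas 2026a; Degenne and Serré 2026). In the game considered here, the error exponent varies with the attack. This couples the choices of $p$ and $q$, and it is the reason that pure equilibria can fail to exist.

Adversaries with memory but without costs were studied by Brandão et al. (2020) for fixed sample sizes and by Fauß, Zoubir, and Poor (2020) and Modak et al. (2025) for sequential tests. The last work determines the optimal exponents for convex classes on a finite alphabet, using a different memoryless attack to bound each exponent. An equilibrium requires one attack that bounds both exponents and also has the right cost.

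Our starting point is that an error exponent per sample is a function of $p$ times a function of $q$. Wald's inequality bounds this product, and we show that in the limit it is the only restriction that matters for the game. The SPRT realizes just one of the possible products. Under the compactness and finiteness assumptions of Section 2, our contributions are as follows.

1. We prove that an asymptotic equilibrium in mixed strategies always exists, and we identify all equilibrium attacks (Theorem 4.1).
2. For finite continuous divergences, we characterize the pure equilibria (Theorem 4.2). The earlier theorem corresponds to one choice of the functions in our criterion.
3. For an adversary with memory who pays per sample, we construct an asymptotic equilibrium whenever the closed convex hulls of the classes are disjoint. For bounded divergences, we give an error bound for Markov attacks of every order (Theorem 4.3).
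4. For Gaussian mean attacks with quadratic costs, we exhibit pure equilibria that the earlier theorem misses, and games in which the adversary must randomize.

### 1.1. Article Organization

Section 2 defines the game, and Section 3 recalls the earlier theorem and the tools that we need. Section 4 states and proves the main results. Section 5 works out examples, with one proof deferred to the Appendix, and Section 6 concludes.

## 2. PROBLEM FORMULATION

The observations $X_1,X_2,\dots$ take values in a Polish space. A pure attack is a pair $\kappa=(p,q)\in\mathcal P\times\mathcal Q$, with cost $c(\kappa)=c_0(p)+c_1(q)$. The observations are independent and identically distributed (i.i.d.) with law $p$ under $\mathcal H_0$ and law $q$ under $\mathcal H_1$. Fix a weight $\gamma>0$, write $KL$ for the Kullback–Leibler divergence, and put
$$F(\kappa)=c(\kappa)+\gamma KL(p\|q)+KL(q\|p),\qquad F^*=\inf_\kappa F(\kappa).$$

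**Standing assumptions.** The classes $\mathcal P$ and $\mathcal Q$ are disjoint and compact in the topology of weak convergence. The costs are nonnegative, bounded, and lower semicontinuous, and $F^*<\infty$.

The classes need not be convex, parametric, or dominated.

A test $\delta=(T,d)$ consists of a stopping time $T\ge1$ and a decision $d\in\{0,1\}$, both possibly randomized. The defender chooses from
$$C(\alpha,\beta)=\{\delta:\ \mathbf P_p(d=1)\le\alpha,\ \mathbf P_q(d=0)\le\beta,\ \mathbf E_pT<\infty,\ \mathbf E_qT<\infty\ \text{ for all }p\in\mathcal P,\ q\in\mathcal Q\}.\tag{2.1}$$
The utilities of the defender and the adversary are
$$u_D(\delta,\kappa)=\gamma\frac{|\log \mathbf P_q(d=0)|}{\mathbf E_pT}+\frac{|\log \mathbf P_p(d=1)|}{\mathbf E_qT},\qquad u_A(\delta,\kappa)=-c(\kappa)-u_D(\delta,\kappa).\tag{2.2}$$

Cao, Zhang, and Zou (2022) write the numerators as $|\log\beta|$ and $|\log\alpha|$. In their (4.9) and (4.10), they tune the thresholds so that $\alpha$ and $\beta$ are the error probabilities under the pair actually played. Thus (2.2) is their utility, in a form that also applies to a test fixed in advance. Remark 4.2 treats the variant with nominal levels in the numerators.

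Throughout, $\eta=\max(\alpha,\beta)$. Limits are taken as $\eta\to0$, with no relation between $\alpha$ and $\beta$.

## 3. PRELIMINARIES

### 3.1. Nash Equilibrium Strategies

A mixed attack is a probability measure $\pi$ on $\mathcal P\times\mathcal Q$. A mixed defense $\sigma$ is a lottery over finitely many tests in $C(\alpha,\beta)$. The utilities extend to mixed strategies by taking expectations of (2.2).

**Definition 3.1.** *The pair $(\sigma,\pi)$ is an $\epsilon$-equilibrium if*
$$u_D(\delta,\pi)\le u_D(\sigma,\pi)+\epsilon,\qquad u_A(\sigma,\kappa)\le u_A(\sigma,\pi)+\epsilon$$
*for all $\delta\in C(\alpha,\beta)$ and all $\kappa$. An asymptotic Nash equilibrium is a family of $\epsilon_{\alpha,\beta}$-equilibria with $\epsilon_{\alpha,\beta}\to0$. If its attack $\pi$ does not depend on $(\alpha,\beta)$, we call $\pi$ an equilibrium attack.*

The earlier theorem takes the limit separately for each deviation, which is a weaker requirement. We call $\kappa^*$ a *pointwise equilibrium attack* if there are tests $\delta_n$, with finite expected sample sizes and vanishing error probabilities at each $p$ and $q$, such that
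$$\limsup_n u_A(\delta_n,\kappa)\le\lim_n u_A(\delta_n,\kappa^*)=-F(\kappa^*)\quad\text{for each }\kappa.\tag{3.1}$$
The equality says that the tests attain the bound of Lemma 3.1 below at $\kappa^*$, so they are asymptotically best responses to it.

### 3.2. The Sequential Probability Ratio Test and Wald's Inequality

Given $\kappa^*=(p^*,q^*)$, let
$$s^*(p)=\mathbf E_p\log\frac{p^*}{q^*},\qquad r^*(q)=\mathbf E_q\log\frac{q^*}{p^*},$$
and let $a^*(p)$ and $b^*(q)$ be the positive roots of $\mathbf E_p(q^*/p^*)^{a}=1$ and $\mathbf E_q(p^*/q^*)^{b}=1$. Theorem 4.1 of Cao, Zhang, and Zou (2022) assumes that
$$\inf s^*>0,\qquad \inf r^*>0,\qquad \kappa^*\in\arg\min_{\kappa}\{c(\kappa)+\gamma s^*(p)b^*(q)+r^*(q)a^*(p)\}.\tag{3.2}$$
It also assumes finite divergences, finite second moments of $\log(q^*/p^*)$, and $\alpha\log\beta\to0$, $\beta\log\alpha\to0$. It concludes that $\kappa^*$ and its SPRT are in equilibrium in the pointwise sense.

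Write $S_t(f)=\sum_{i\le t}f(X_i)$. We use four standard facts.

* **Donsker–Varadhan formula** (Dembo and Zeitouni 1998, Lemma 6.2.13). With suprema over bounded continuous $f$,
$$KL(p\|q)=\sup_f\{\mathbf E_pf-\log \mathbf E_qe^f\}=\sup_f\{\mathbf E_pf-\mathbf E_qe^f+1\}.\tag{3.3}$$
Hence $KL$ is jointly convex and weakly lower semicontinuous. Each $p$-integrable $f$ also gives a lower bound on $KL(p\|q)$.
* **Ville's inequality.** If all conditional means of $e^{f(X_t)}$ given the past are at most 1, then $\mathbf P(\sup_tS_t(f)\ge x)\le e^{-x}$.
* **Azuma–Hoeffding inequality.** If $|f|\le M$ and all conditional means of $f(X_t)$ are at least $m$, then $\mathbf P(S_t(f)\le t(m-x))\le e^{-tx^2/(2M^2)}$ for $x>0$.
* **Minimax theorem** (Sion 1958). Consider a real function on the product of a compact convex set and a convex set. If it is convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second, then $\min\sup=\sup\min$.

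The next lemma is a form of the lower bound of Wald (1945).

**Lemma 3.1.** *Let $\mathbf P,\mathbf Q$ be two laws of the data stream, and let $D_t=KL(\mathbf P_t\|\mathbf Q_t)$, where $\mathbf P_t,\mathbf Q_t$ are the conditional laws of $X_t$ given the past. Suppose that a test stops almost surely under both laws and that both error probabilities are at most $\eta<1/3$. Then*
$$(1-3\eta)\,|\log\mathbf Q(d=0)|\le \mathbf E_{\mathbf P}\sum_{t\le T}D_t .$$
*For i.i.d. laws, the right-hand side is $KL(p\|q)\,\mathbf E_pT$.*

*Proof.* Let $\alpha'=\mathbf P(d=1)$ and $\beta'=\mathbf Q(d=0)$. Apply the chain rule and the data processing inequality to the event $\{T\le n,d=0\}$, and let $n\to\infty$. This shows that the right-hand side is at least the divergence of Bernoulli$(1-\alpha')$ from Bernoulli$(\beta')$. That divergence is at least $(1-\alpha')|\log\beta'|-H(\alpha')$, where $H$ is the binary entropy. Finally, $H(\alpha')\le\eta(1+|\log\eta|)\le2\eta|\log\beta'|$. ∎

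## 4. ASYMPTOTIC NASH EQUILIBRIUM STRATEGIES

### 4.1. Existence and Characterization

Call nonnegative functions $s,a$ on $\mathcal P$ and $b,r$ on $\mathcal Q$ *admissible* if
$$s(p)b(q)\le KL(p\|q),\qquad r(q)a(p)\le KL(q\|p)\qquad\text{for all }p,q.\tag{4.1}$$
Their *payoff* is
$$W(\kappa)=\gamma s(p)b(q)+r(q)a(p).$$
The functions $s,r$ represent reciprocal sample sizes, and $a,b$ represent error exponents. Let $\mathcal W$ be the set of payoffs of positive continuous admissible functions. Both divergences have positive minima on $\mathcal P\times\mathcal Q$, so small constants are admissible and $\mathcal W$ is nonempty. Define
$$\Phi(\pi)=\sup_{W\in\mathcal W}\int(c+W)\,d\pi,\qquad V=\inf_\pi\Phi(\pi).$$

**Theorem 4.1.** *Under the standing assumptions, the following statements hold.*

*(i) The infimum $V$ is attained, $V\le F^*$, and*
$$V=\sup_{W\in\operatorname{conv}\mathcal W}\ \min_\kappa\{c(\kappa)+W(\kappa)\}.\tag{4.2}$$

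*(ii) Let $\Phi(\pi^*)=V$, $\eta<1/3$, and $\epsilon>0$. There is a mixed defense $\sigma$ such that $(\sigma,\pi^*)$ is an $\big(\epsilon+\frac{3\eta V}{1-3\eta}\big)$-equilibrium. In particular, an asymptotic Nash equilibrium exists.*

*(iii) A mixed attack $\pi$ is an equilibrium attack if and only if $\Phi(\pi)=V$. A pure attack $\kappa$ is an equilibrium attack if and only if $F(\kappa)=V$.*

The proof rests on two lemmas. The first shows that the continuity imposed in $\mathcal W$ costs nothing.

**Lemma 4.1.** *If $W$ is the payoff of admissible Borel functions with values in $[0,\infty]$, then $\int(c+W)\,d\pi\le\Phi(\pi)$ for every $\pi$. Moreover, $\Phi(\kappa)=F(\kappa)$ for every pure attack $\kappa$.*

*Proof.* We use the convention $0\cdot\infty=0$ and treat $(s,b)$. The pair $(r,a)$ is handled in the same way.

By monotone convergence, we may assume that $s,b\le M<\infty$. Apply Lusin's theorem to the two marginals of $\pi$. With an arbitrarily small loss in $\int sb\,d\pi$, we may multiply $s$ and $b$ by the indicators of compact sets on which they are continuous. We may therefore assume that both are upper semicontinuous.

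Fix $\rho\in(0,1)$ and choose $\xi>0$ with $2M\xi+\xi^2<\rho\min KL(p\|q)$. The functions $\tilde s=(1-\rho)s+\xi$ and $\tilde b=b+\xi$ satisfy $\tilde s(p)\tilde b(q)<KL(p\|q)$ everywhere. Since they are bounded and upper semicontinuous on compact metrizable spaces, there are continuous functions $s_j\downarrow\tilde s$ and $b_j\downarrow\tilde b$. The sets
$$\{(p,q):s_j(p)b_j(q)\ge KL(p\|q)\}$$
are compact and decrease to the empty set, so one of them is empty. For that $j$, the pair $(s_j,b_j)$ is positive, continuous, and admissible, and $s_jb_j\ge(1-\rho)sb$. Letting $\rho\to0$ proves the first claim.

For the second claim, $\Phi(\kappa)\le F(\kappa)$ follows from (4.1). The reverse inequality follows from the first claim, applied to functions that vanish away from $p$ and $q$ and give equality in (4.1) at $\kappa=(p,q)$. ∎

The second lemma turns payoffs into tests. It combines the hypothesis-dependent thresholds of the matrix SPRT (Tartakovsky, Nikiforov, and Basseville 2014, Chapter 4) with a covering argument. Covers of weakly compact classes were used for one-sided testing by Ram and Ramdas (2026a, 2026b).

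**Lemma 4.2.** *For every $W\in\mathcal W$ and all $\rho,\alpha,\beta\in(0,1)$, there is a test $\delta\in C(\alpha,\beta)$ with $u_D(\delta,\kappa)\ge(1-\rho)W(\kappa)$ for all $\kappa$.*

*Proof.* Let $W$ be the payoff of $(s,b,r,a)$, and fix $\xi\in(0,1/2)$. For each $(p,q)$, formula (3.3) and a shift by a constant give a bounded continuous $f$ with
$$\mathbf E_qe^f<1,\qquad \mathbf E_pf>(1-\xi)s(p)b(q).$$
The second inequality persists in a neighborhood of $p$. By compactness of $\mathcal P$, for each $q$ there is a finite set $\mathcal F_q$ of functions satisfying the first inequality such that
$$\max_{f\in\mathcal F_q}\mathbf E_pf>(1-\xi)s(p)b(q)\quad\text{for all }p\in\mathcal P.\tag{4.3}$$
The set
$$U_q=\{q'\in\mathcal Q:\ b(q')<(1+\xi)b(q),\ \ \mathbf E_{q'}e^f<1\text{ for all }f\in\mathcal F_q\}$$
is an open neighborhood of $q$. Choose $q_1,\dots,q_J$ whose neighborhoods cover $\mathcal Q$. For a threshold $n_0$, define
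$$\tau_0=\max_{j\le J}\ \inf\Big\{t\ge1:\ \max_{f\in\mathcal F_{q_j}}S_t(f)\ge(1+2\xi)n_0b(q_j)\Big\}.$$

If $q\in U_{q_j}$, Ville's inequality gives
$$\mathbf P_q(\tau_0<\infty)\le|\mathcal F_{q_j}|\,e^{-(1+2\xi)n_0b(q_j)}\le e^{-n_0b(q)}.\tag{4.4}$$
The last step holds once $n_0$ exceeds a constant that does not depend on $q$.

Now fix $p$, and let $f_j$ attain the maximum in (4.3) for $q_j$. Put $w=(\min s)(\min b)>0$ and
$$t_0=\frac{(1+2\xi)n_0}{(1-2\xi)s(p)}.$$
If $t\ge t_0$ and $\tau_0>t$, then for some $j$,
$$S_t(f_j)<(1-2\xi)\,t\,s(p)b(q_j)\le t\,(\mathbf E_pf_j-\xi w).$$
Let $M$ bound all the finitely many functions used. By the Azuma–Hoeffding inequality, $\mathbf P_p(\tau_0>t)\le Je^{-t\xi^2w^2/(2M^2)}$ for $t\ge t_0$. Summing over $t$ gives
$$\mathbf E_p\tau_0\le t_0+C_1,\tag{4.5}$$
where $C_1$ depends on neither $p$ nor $n_0$.

Construct $\tau_1$ from $(r,a)$ and a threshold $n_1$ in the same way, with the two classes exchanged. Let $T=\min(\tau_0,\tau_1)$, and let $d=0$ exactly when $\tau_0\le\tau_1$. Then $\mathbf P_q(d=0)\le e^{-n_0b(q)}$ and $\mathbf E_pT\le t_0+C_1$, and the symmetric bounds hold as well. The functions $s,r$ are bounded, and $a,b$ are bounded away from zero. The lemma therefore holds for small $\xi$ and all sufficiently large $n_0,n_1$. ∎

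*Proof of Theorem 4.1.* (i) The mixed attacks form a weakly compact convex set. The function $\int(c+W)\,d\pi$ is affine and lower semicontinuous in $\pi$, and it is affine and continuous in $W\in\operatorname{conv}\mathcal W$ for the uniform norm. Thus $\Phi$ is lower semicontinuous and attains its minimum, and the minimax theorem gives (4.2). Lemma 4.1 gives $V\le F^*$.

(ii) For $\delta\in C(\alpha,\beta)$, set
$$s(p)=\frac1{\mathbf E_pT},\qquad b(q)=(1-3\eta)|\log\mathbf P_q(d=0)|,$$
and define $r,a$ symmetrically. These functions are Borel, and they are admissible by Lemma 3.1. Their payoff is $(1-3\eta)u_D(\delta,\cdot)$. Since $c\ge0$, Lemma 4.1 yields
$$-u_A(\delta,\pi^*)\le\frac{V}{1-3\eta}\quad\text{for all }\delta\in C(\alpha,\beta).\tag{4.6}$$

By (4.2), there is a convex combination $W=\sum_i\lambda_iW_i$ of elements of $\mathcal W$ with $c+W\ge V-\epsilon/2$. Apply Lemma 4.2 to each $W_i$ with $\rho V\le\epsilon/2$, and let $\sigma$ select the resulting test with probability $\lambda_i$. Then
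$$-u_A(\sigma,\kappa)\ge(1-\rho)\{c(\kappa)+W(\kappa)\}\ge V-\epsilon\quad\text{for all }\kappa.\tag{4.7}$$
The number $-u_A(\sigma,\pi^*)$ lies between the bounds in (4.6) and (4.7). Also, $u_D$ and $-u_A$ differ by a term that does not depend on the test. Hence neither player can gain more than the difference of the two bounds.

(iii) Sufficiency follows from (ii). Conversely, let $(\sigma,\pi)$ be an $\epsilon$-equilibrium. Apply the defender's condition to the tests of Lemma 4.2. Then integrate the adversary's condition with respect to $\pi^*$ and use (4.6). These two steps give
$$\Phi(\pi)-\epsilon\le-u_A(\sigma,\pi)\le\frac V{1-3\eta}+\epsilon.\tag{4.8}$$
Letting $\epsilon,\eta\to0$ shows that an equilibrium attack satisfies $\Phi(\pi)=V$. The statement about pure attacks follows from Lemma 4.1. ∎

Inequality (4.8) also determines the utilities.

**Corollary 4.1.** *In every asymptotic Nash equilibrium, the adversary's utility tends to $-V$. If the attack is a fixed $\pi$, the defender's utility tends to $V-\int c\,d\pi$.*

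**Remark 4.1.** The bound (4.6) also holds for tests that meet the constraints in (2.1) only for $\pi^*$-almost every pair. To see this, set $s,b,r,a$ equal to zero at the distributions where the constraints fail. The equilibrium therefore withstands the larger class of deviations allowed by Cao, Zhang, and Zou (2022). The conclusion of Lemma 4.2 holds for all large thresholds $n_0,n_1$, so retuning them within that range does not affect it. At fixed $\alpha,\beta$, the actual error probabilities of these tests may be much smaller than $\alpha,\beta$.

**Remark 4.2.** Suppose that the numerators in (2.2) are replaced by the nominal values $|\log\beta|$ and $|\log\alpha|$, as in Pan, Li, and Tan (2022). Put $\underline s(p)=\min_qKL(p\|q)$ and $\underline r(q)=\min_pKL(q\|p)$. Lemma 3.1 bounds the defender's utility by $(\gamma\underline s+\underline r)/(1-3\eta)$. Conversely, use (4.4) and (4.5) with $a=b=1$, $n_0=|\log\beta|$, $n_1=|\log\alpha|$, and positive continuous functions increasing to the lower semicontinuous functions $\underline s,\underline r$. By compactness, the resulting guarantees approach $\min(c+\gamma\underline s+\underline r)$. In this simpler game, every minimizer of $c+\gamma\underline s+\underline r$ is thus the attack of a pure asymptotic equilibrium.

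### 4.2. Pure Equilibria

**Theorem 4.2.** *Assume in addition that $KL(p\|q)$ and $KL(q\|p)$ are finite and continuous on $\mathcal P\times\mathcal Q$. For a pure attack $\kappa^*$, the following are equivalent.*

*(a) There is an asymptotic Nash equilibrium with attack $\kappa^*$ and a pure defense.*

*(b) The pair $\kappa^*$ is a pointwise equilibrium attack.*

*(c) There are finite admissible functions $s,b,r,a$ such that*
$$c(\kappa)+\gamma s(p)b(q)+r(q)a(p)\ge F(\kappa^*)\quad\text{for all }\kappa=(p,q).\tag{4.9}$$

*These conditions imply that $\kappa^*$ minimizes $F$.*

*Proof.* Statement (a) implies (b) by Theorem 4.1(iii) and Corollary 4.1.

Assume (b), write $\delta_n=(T_n,d_n)$, and set
$$s_n(p)=\frac{\mathbf E_{p^*}T_n}{\mathbf E_pT_n},\qquad b_n(q)=\frac{|\log\mathbf P_q(d_n=0)|}{\mathbf E_{p^*}T_n}.$$
Define $r_n,a_n$ symmetrically. Lemma 3.1 gives $\limsup_n s_n(p)b_n(q)\le KL(p\|q)$ for each pair, and likewise for $r_na_n$. Since $s_n(p^*)=1$, the equality in (3.1) forces $b_n(q^*)\to KL(p^*\|q^*)>0$. It follows that $b_n(q)$ and $s_n(p)$ are eventually bounded for each $q$ and $p$. The same holds for $a_n,r_n$. Their limits along a free ultrafilter on the integers are finite and admissible, and (3.1) gives (4.9).

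Assume (c). By (4.1), $F(\kappa)\ge F(\kappa^*)$ for all $\kappa$. Taking $\kappa=\kappa^*$ in (4.9) shows that $s(p^*)b(q^*)=KL(p^*\|q^*)>0$. Hence $b$ is bounded and not identically zero. We apply the $c$-transform of optimal transport (Villani 2009) in multiplicative form:
$$\frac1{\hat s(p)}=\sup_q\frac{b(q)}{KL(p\|q)},\qquad \frac1{\hat b(q)}=\sup_p\frac{\hat s(p)}{KL(p\|q)}.$$
Because $1/KL$ is uniformly continuous, $\hat s$ and $\hat b$ are positive and continuous. They satisfy $\hat s\ge s$, $\hat b\ge b$, and $\hat s(p)\hat b(q)\le KL(p\|q)$. Treating $(r,a)$ in the same way gives $\hat W\in\mathcal W$ with $c+\hat W\ge F(\kappa^*)$. Theorem 4.1(i) now shows that $V=F(\kappa^*)$. The proof of Theorem 4.1(ii), applied with the single payoff $\hat W$, gives a pure defense. ∎

**Corollary 4.2.** *Under the assumptions of Theorem 4.2, a pure asymptotic equilibrium exists if either class is a singleton. One also exists if some pair minimizes the cost and both divergences simultaneously.*

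*Proof.* In the first case, (4.1) can hold with equality everywhere, so (4.9) holds at any minimizer of $F$. In the second case, take constant functions that give equality in (4.1) at the common minimizer. ∎

**Remark 4.3.** The functions $s^*,b^*,r^*,a^*$ of Section 3.2 are admissible, by (3.3) with $f=b^*(q)\log(p^*/q^*)$ and its symmetric counterpart. Also, $a^*(p^*)=b^*(q^*)=1$. So (3.2) implies (4.9) for this particular choice.

For this choice, compactness and continuity are not needed. Assume (3.2) and finite divergences, and run the SPRT until $S_t(\log(p^*/q^*))$ leaves $(-n_1,n_0)$. Ville's inequality gives $\mathbf P_q(d=0)\le e^{-n_0b^*(q)}$. The elementary renewal theorem for random walks with finite positive mean (Gut 2009, Chapter 3) gives $\mathbf E_pT\le(1+o(1))n_0/s^*(p)$. With the symmetric bounds and Lemma 3.1, this yields (3.1) as $n_0,n_1\to\infty$. We thus recover the earlier theorem for arbitrary classes, without its second-moment and rate conditions.

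### 4.3. Adversaries with Memory

An attack is now a pair $\kappa=(\mathbf P,\mathbf Q)$. Under $\mathbf P$, the adversary chooses $p_t\in\mathcal P$ as a measurable function of $X_1,\dots,X_{t-1}$ and private randomness, and $X_t$ has conditional law $p_t$. The law $\mathbf Q$ is defined similarly from choices $q_t\in\mathcal Q$. We charge the average cost per sample,
$$c(\delta,\kappa)=\frac{\mathbf E_{\mathbf P}\sum_{t\le T}c_0(p_t)}{\mathbf E_{\mathbf P}T}+\frac{\mathbf E_{\mathbf Q}\sum_{t\le T}c_1(q_t)}{\mathbf E_{\mathbf Q}T},$$
which equals $c_0(p)+c_1(q)$ for an i.i.d. attack. In (2.1), (2.2), and Definition 3.1, the pair $(\mathbf P,\mathbf Q)$ now replaces $(p,q)$. The cost depends on the test, so the zero-sum reduction used above is no longer available.

For probability measures $\mu$ on $\mathcal P$ and $\nu$ on $\mathcal Q$, write $\bar\mu=\int p\,d\mu$ and $\bar\nu=\int q\,d\nu$. These mixtures form the closed convex hulls of the classes, which are compact. We assume that the hulls are disjoint. This is necessary: otherwise the adversary can generate the same law under both hypotheses, and no test has $\alpha+\beta<1$. By the Hahn–Banach theorem, there are a continuous function $h$ and a number $\Delta\in(0,1]$ with
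$$|h|\le1,\qquad \mathbf E_ph\ge\Delta,\qquad \mathbf E_qh\le-\Delta\qquad\text{for all }p,q.$$

Consider the two convex problems
$$V_0=\min_{\mu,\nu}\Big\{\int c_0\,d\mu+\gamma KL(\bar\mu\|\bar\nu)\Big\},\qquad V_1=\min_{\mu,\nu}\Big\{\int c_1\,d\nu+KL(\bar\nu\|\bar\mu)\Big\}.\tag{4.10}$$
Both minima are finite and attained, say at $(\mu_0,\nu_0)$ and $(\mu_1,\nu_1)$. Put $I_0=KL(\bar\mu_0\|\bar\nu_0)$ and $I_1=KL(\bar\nu_1\|\bar\mu_1)$.

*The defense.* Call functions $f_0,f_1$ with $|f_0|,|f_1|\le M<\infty$ *$\epsilon$-optimal scores* if, for all $p$ and $q$,
$$\begin{aligned}\mathbf E_qe^{f_0}&\le1,& c_0(p)+\gamma\mathbf E_pf_0&\ge V_0-\epsilon,\\ \mathbf E_pe^{f_1}&\le1,& c_1(q)+\mathbf E_qf_1&\ge V_1-\epsilon.\end{aligned}\tag{4.11}$$
Given such scores, let
$$\begin{aligned}\tau_0&=\inf\{t:\max(S_t(f_0),\ \Delta S_t(h))\ge\log(2/\beta)\},\\ \tau_1&=\inf\{t:\max(S_t(f_1),\ -\Delta S_t(h))\ge\log(2/\alpha)\}.\end{aligned}$$
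The test $\delta^*$ stops at $\min(\tau_0,\tau_1)$ and decides $d=0$ exactly when $\tau_0\le\tau_1$. Using one score for each decision follows Modak et al. (2025). We add $h$ because, in the presence of costs, the scores may drift in the wrong direction under expensive attacks.

*The attack.* For $k\in\{1,2,\dots,\infty\}$, let $Z_t=1$ if the sum of $h$ over the last $\min(k,t-1)$ observations is negative, and let $Z_t=0$ otherwise. The attack $\kappa_k$ uses fresh randomness at each step to draw
$$p_t\sim\mu_{Z_t}\ \text{ under }\mathcal H_0,\qquad q_t\sim\nu_{Z_t}\ \text{ under }\mathcal H_1.$$
For finite $k$, the observations form a Markov process of order $k$. The choices $\mu_1$ and $\nu_0$ are used only when the recent data favor the wrong hypothesis. They are rarely paid for, although they control the error exponents. History-dependent least favorable distributions also arise in Fauß, Zoubir, and Poor (2020).

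**Theorem 4.3.** *Suppose that the standing assumptions hold and that the closed convex hulls of $\mathcal P$ and $\mathcal Q$ are disjoint. Put $L=|\log\eta|$.*

*(i) For every $\epsilon>0$, there are $\epsilon$-optimal scores. The test $\delta^*$ meets the constraints in (2.1) against all attacks with memory.*

*(ii) Suppose that both divergences are at most $K<\infty$ on $\mathcal P\times\mathcal Q$. For $\eta\le1/6$ and every $k$, the pair $(\delta^*,\kappa_k)$ is an $\epsilon'$-equilibrium with*
$$\epsilon'=2\epsilon+C_2\Big(e^{-k\Delta^2/2}+\frac{1+M}{L}\Big),$$
*where $C_2$ depends only on $\gamma$, $K$, $\Delta$, and the bound on the costs.*

*(iii) Even without a bound on the divergences, the game with memory has an asymptotic Nash equilibrium in which the defender uses $\delta^*$ and*
$$u_A\to-(V_0+V_1),\qquad u_D\to\gamma I_0+I_1.$$
*Under the assumption of (ii), the attack can be the fixed strategy $\kappa_\infty$.*

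*Proof.* (i) We combine (3.3) with the minimax theorem, as Ram et al. (2026) do in the absence of costs. The function
$$\int c_0\,d\mu+\gamma(\mathbf E_{\bar\mu}f-\mathbf E_{\bar\nu}e^f+1)$$
is affine and lower semicontinuous in $(\mu,\nu)$, and it is concave and continuous in the bounded continuous function $f$. Hence some $f$ satisfies
$$c_0(p)+\gamma(\mathbf E_pf-z+1)\ge V_0-\epsilon\quad\text{for all }p,\qquad\text{where } z=\max_q\mathbf E_qe^f.$$
Since $\log z\le z-1$, the function $f_0=f-\log z$ satisfies (4.11). The construction of $f_1$ is symmetric.

Hoeffding's lemma gives $\mathbf E_qe^{\Delta h}\le e^{-\Delta^2+\Delta^2/2}\le1$. Applying Ville's inequality to $f_0$ and to $\Delta h$ shows that $\mathbf Q(\tau_0<\infty)\le\beta$ for every $\mathbf Q$. Under any $\mathbf P$, the increments of $\Delta S_t(h)$ are bounded by 1 and have conditional means at least $\Delta^2$. Optional stopping at $\min(\tau_0,n)$, followed by $n\to\infty$, gives
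$$\mathbf E_{\mathbf P}\tau_0\le(|\log\beta|+2)/\Delta^2.\tag{4.12}$$
The bounds for $\tau_1$ are symmetric.

(ii) *Step 1: What the test guarantees.* Fix any attack. Since $T\le\tau_0$, we have $S_T(f_0)\le|\log\beta|+1+M$. By (4.11) and optional stopping,
$$(V_0-\epsilon)\,\mathbf E_{\mathbf P}T\le\mathbf E_{\mathbf P}\sum_{t\le T}c_0(p_t)+\gamma\,\mathbf E_{\mathbf P}S_T(f_0)\le\Big(1+\frac{1+M}L\Big)\Big(\mathbf E_{\mathbf P}\sum_{t\le T}c_0(p_t)+\gamma|\log\beta|\Big).$$
Divide by $\mathbf E_{\mathbf P}T$, use $|\log\beta|\le|\log\mathbf Q(d=0)|$, and add the symmetric inequality. This gives
$$-u_A(\delta^*,\kappa)\ge(V_0+V_1)\Big(1-\frac{1+M}L\Big)-2\epsilon\quad\text{for all }\kappa.\tag{4.13}$$
This step does not use $K$.

*Step 2: What the attack guarantees.* Let $\kappa_k=(\mathbf P,\mathbf Q)$, and let $\delta$ be any test that meets the constraints in (2.1) against this attack. Put
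$$\zeta=e^{-k\Delta^2/2},\qquad R=\zeta+\frac{1+M}L,\qquad N=\sum_{t\le T}Z_t.$$
Below, the constants in $O(\cdot)$ depend only on the quantities listed in (ii).

Under $\mathbf P$, every conditional mean of $h(X_t)$ is at least $\Delta$, whatever the value of $Z_t$. For $t\le k$, the Azuma–Hoeffding inequality gives $\mathbf P(Z_t=1)\le e^{-(t-1)\Delta^2/2}$. For $t>k$, the event $\{T\ge t-k\}$ is determined before the window defining $Z_t$ begins. Therefore
$$\mathbf P(T\ge t,\ Z_t=1)\le\mathbf P(T\ge t-k,\ Z_t=1)\le\zeta\,\mathbf P(T\ge t-k).$$
Summing over $t$ yields
$$\mathbf E_{\mathbf P}N\le1+2/\Delta^2+\zeta\,\mathbf E_{\mathbf P}T.$$

The conditional divergence in Lemma 3.1 is $D_t=KL(\bar\mu_{Z_t}\|\bar\nu_{Z_t})$. It equals $I_0$ when $Z_t=0$, and it is always at most $K$ by convexity. The lemma thus gives both $\mathbf E_{\mathbf P}T\ge L/(2K)$ and
$$(1-3\eta)|\log\mathbf Q(d=0)|\le I_0\,\mathbf E_{\mathbf P}T+K\,\mathbf E_{\mathbf P}N.$$
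The first of these shows that $\mathbf E_{\mathbf P}N/\mathbf E_{\mathbf P}T=O(R)$. Since $\eta\le1/L$, the second then gives
$$\frac{|\log\mathbf Q(d=0)|}{\mathbf E_{\mathbf P}T}\le I_0+O(R).$$
The conditional mean of $c_0(p_t)$ is $\int c_0\,d\mu_{Z_t}$, so the cost per sample under $\mathbf P$ is $\int c_0\,d\mu_0+O(R)$. The same argument applies under $\mathbf Q$ with $1-Z_t$ in place of $Z_t$. Writing $I=\gamma I_0+I_1$, we obtain
$$u_D(\delta,\kappa_k)\le I+O(R),\qquad c(\delta,\kappa_k)=V_0+V_1-I+O(R).\tag{4.14}$$

*Step 3: Equilibrium.* By (4.14), $-u_A(\delta^*,\kappa_k)\le V_0+V_1+O(R)$. Comparison with (4.13) shows that the adversary gains at most $2\epsilon+O(R)$ by deviating. Next, subtract the cost of $(\delta^*,\kappa_k)$ from (4.13) to get
$$u_D(\delta^*,\kappa_k)\ge I-2\epsilon-O(R).$$
By (4.14), the defender also gains at most $2\epsilon+O(R)$.

(iii) Let $\epsilon\to0$ so slowly that $M=o(L)$. If the divergences are bounded, Step 3 with $k=\infty$ proves the claim.

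In general, use the following attack $(\mathbf P,\mathbf Q)$, in which the adversary tosses one coin at the start. Under $\mathcal H_0$, it draws all $p_t$ independently from $\mu_0$ with probability $1-1/L$, and otherwise from $\mu_1$. Under $\mathcal H_1$, it uses $\nu_1$ with probability $1-1/L$, and otherwise $\nu_0$.

For large $L$, a test that meets the constraints against this attack has error probabilities at most $\eta L=o(1)$ for the i.i.d. pair $(\bar\mu_0,\bar\nu_0)$. It also satisfies
$$\mathbf E_{\mathbf P}T\ge(1-1/L)\,\mathbf E_{\bar\mu_0}T,\qquad L\le|\log\mathbf Q(d=0)|\le|\log\mathbf P_{\bar\nu_0}(d=0)|+\log L.$$
Lemma 3.1 therefore gives, uniformly over such tests,
$$|\log\beta|\le|\log\mathbf Q(d=0)|\le(1+o(1))\,I_0\,\mathbf E_{\mathbf P}T.$$
For $\delta^*$, inequality (4.12) shows that the rare outcome of the coin contributes at most $(|\log\beta|+2)/(L\Delta^2)=o(\mathbf E_{\mathbf P}T)$ to $\mathbf E_{\mathbf P}T$. The cost per sample under $\mathbf P$ is thus $\int c_0\,d\mu_0+o(1)$.

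With the symmetric estimates, we obtain the first part of (4.14) for all tests and the second part for $\delta^*$, with $o(1)$ in place of $O(R)$. These estimates and (4.13) are all that Step 3 uses. ∎

**Corollary 4.3.** *Under the assumptions of Theorem 4.3,*
$$V_0+V_1\le V\le F^*.$$
*If $(p^*,q^*)$ minimizes $F$, then $V_0+V_1=F^*$ if and only if the point masses at $p^*$ and $q^*$ solve both problems in (4.10).*

*Proof.* Integrate (4.13) over i.i.d. attacks with respect to $\pi^*$, compare with (4.6), and let $\eta\to0$ and then $\epsilon\to0$. This gives the first inequality, and the second is in Theorem 4.1. The last claim holds because $F^*$ is the sum of the two objectives in (4.10) at these point masses. ∎

**Remark 4.4.** Suppose that the alphabet is finite and that all distributions in the classes have full support. Differentiating (4.10) in the direction of each point mass shows that $f_0=\log(\bar\mu_0/\bar\nu_0)$ and $f_1=\log(\bar\nu_1/\bar\mu_1)$ satisfy (4.11) with $\epsilon=0$. For every $k\ge2\Delta^{-2}\log L$, the pair $(\delta^*,\kappa_k)$ is then an $O(1/L)$-equilibrium.

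## 5. EXAMPLES

In this section,
$$\mathcal P=\{\mathcal N(\theta_0,1):\theta_0\in\Theta_0\},\qquad \mathcal Q=\{\mathcal N(\theta_1,1):\theta_1\in\Theta_1\},$$
where $\Theta_0,\Theta_1$ are compact and $\max\Theta_0<\min\Theta_1$. Both divergences equal $(\theta_1-\theta_0)^2/2$. The adversary is memoryless in the first two examples.

### 5.1. Mean Attack with Quadratic Costs

Let $\Theta_0,\Theta_1$ be intervals, let $c_0=A(\theta_0-m_0)^2$ and $c_1=B(\theta_1-m_1)^2$ with $A,B>0$, and put $G=1+\gamma$.

**Corollary 5.1.** *Suppose that the minimizer $(\theta_0^*,\theta_1^*)$ of $F$ is interior.*

*(i) Condition (3.2) can hold only if $AB\ge G^2$.*

*(ii) If $(G+2A)(G+2B)<9G^2$, then $V<F^*$, so no equilibrium attack is pure.*

*(iii) If $(G+2A)(G+2B)>9G^2$, then a pure asymptotic equilibrium exists whenever $\Theta_0,\Theta_1$ are sufficiently short intervals around $\theta_0^*,\theta_1^*$.*

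The proof is in Appendix A.1. Both phenomena occur on the intervals $\Theta_0=[-1,1]$ and $\Theta_1=[2,4]$ with $\gamma=1$, which were used by Cao, Zhang, and Zou (2022). In each case below, $F$ is minimized at $(0,3)$.

* The costs $(\theta_0+3)^2$ and $(\theta_1-6)^2$ fall under (ii). The adversary must randomize, even though $F$ is strictly convex.
* The costs $20(\theta_0+0.15)^2$ and $(\theta_1-33)^2/10$ have $AB=2<4$, so (3.2) fails. A pure equilibrium nevertheless exists, as verified in Appendix A.1.

### 5.2. A Mixed Equilibrium in Closed Form

Let $\Theta_0=\{0,1\}$, $\Theta_1=\{2,3\}$, and $\gamma=1$, with $c_0(0)=c_1(3)=0$ and $c_0(1)=c_1(2)=4$. Take
$$s(0)=r(3)=1,\quad s(1)=r(2)=\tfrac14,\quad b(2)=a(1)=2,\quad b(3)=a(0)=\tfrac92.$$

| $(\theta_0,\theta_1)$ | $KL$ | $sb$ | $ra$ | $c+W$ | $F$ |
|---|---|---|---|---|---|
| $(0,2)$ | 2 | 2 | 9/8 | 57/8 | 8 |
| $(0,3)$ | 9/2 | 9/2 | 9/2 | 9 | 9 |
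| $(1,2)$ | 1/2 | 1/2 | 1/2 | 9 | 9 |
| $(1,3)$ | 2 | 9/8 | 2 | 57/8 | 8 |

These functions are admissible, so $V\ge57/8$.

Now let $\pi$ be uniform on $(0,2)$ and $(1,3)$. For any admissible product $w_{ij}=s(i)b(j)$, we have $w_{02},w_{13}\le2$ and $w_{02}w_{13}=w_{03}w_{12}\le9/4$. The inequality $(2-w_{02})(2-w_{13})\ge0$ then gives $w_{02}+w_{13}\le25/8$. The same holds for $ra$, so $\Phi(\pi)\le57/8$. Thus $V=57/8<8=F^*$, and $\pi$ is an equilibrium attack.

### 5.3. Mean Attack with Memory

Take $\Theta_0=[-1,1]$, $\Theta_1=[2,4]$, $\gamma=1$, $c_0=10\theta_0^2$, and $c_1=2(\theta_1-3)^2$. Cao, Zhang, and Zou (2022, Section 5.2) found the memoryless equilibrium attack $(3/16,33/16)$. There the adversary's utility is $-45/8=-5.625$.

The two problems in (4.10) are solved by point masses at $(2/21,\,2)$ and $(1,\,13/5)$, respectively. To verify the first, let $f$ be the log-likelihood ratio of $\mathcal N(2/21,1)$ to $\mathcal N(2,1)$. Then $\mathbf E_qe^f\le1$ on $\mathcal Q$, and $c_0(\theta_0)+\mathbf E_{\theta_0}f$ has minimum $40/21$ at $\theta_0=2/21$. By (3.3), $V_0=40/21$. The same argument gives $V_1=8/5$.

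With memory, the adversary's equilibrium utility is therefore $-368/105\approx-3.505$. By (4.14), for some finite $k$ and all small $\eta$, the Markov attack $\kappa_k$ earns more than $-45/8$ against every test that meets the constraints against it. The memoryless equilibrium does not survive in this example.

## 6. CONCLUSION

Under the standing assumptions, the fixed-point condition (3.2) is not needed for the existence of an asymptotic equilibrium, although the players may have to randomize. When the divergences are finite and continuous, (4.9) is the exact condition for a pure equilibrium. When the adversary has memory and pays per sample, and the closed convex hulls are disjoint, the game reduces to two convex problems. Our statements at fixed error levels concern approximate equilibria. We have not settled when exact equilibria exist at fixed levels, nor characterized the equilibria for noncompact classes.

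## APPENDIX

### A.1. Proof of Corollary 5.1

Put $x=\theta_0-\theta_0^*$, $y=\theta_1-\theta_1^*$, and $\ell=\theta_1^*-\theta_0^*$. The divergence is $D(x,y)=(\ell+y-x)^2/2$. Since $F$ is stationary at its minimizer,
$$c=F^*-G\{\ell^2/2+\ell(y-x)\}+Ax^2+By^2.\tag{A.1}$$
Write $O_3$ for $O(|x|^3+|y|^3)$.

(i) By Remark 4.3 and Theorem 4.2, a pair satisfying (3.2) is the unique minimizer of $F$. For this pair,
$$s^*=\ell(\ell/2-x),\quad b^*=1+2y/\ell,\quad r^*=\ell(\ell/2+y),\quad a^*=1-2x/\ell.$$
The objective in (3.2) is therefore $F^*+Ax^2+By^2-2Gxy$. It is minimized at the interior point $(0,0)$ only if $AB\ge G^2$.

(ii) Let $\pi$ be uniform on $(x,y)$ and $(-x,-y)$, with $x,y>0$ small. Let $w_+,w_-$ be the values of an admissible product $sb$ at these two points. Both are at most $\bar D=(\ell+|y-x|)^2/2$, and
$$w_+w_-\le D(x,-y)D(-x,y)=\tfrac14\{\ell^2-(x+y)^2\}^2.$$
The inequality $(\bar D-w_+)(\bar D-w_-)\ge0$ gives
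$$\frac{w_++w_-}2\le\frac{\bar D}2+\frac{\{\ell^2-(x+y)^2\}^2}{8\bar D}=\frac{\ell^2}2+(y-x)^2-\frac{(x+y)^2}2+O_3.$$
The same bound holds for $ra$. Together with (A.1), this yields
$$\Phi(\pi)-F^*\le\tfrac12\{(G+2A)x^2+(G+2B)y^2-6Gxy\}+O_3.$$
Under the hypothesis of (ii), the quadratic form is negative along a ray in the positive quadrant. Hence $V<F^*$, and Theorem 4.1(iii) applies.

(iii) For $v>0$, define
$$s(x)=\frac{(\ell-x)^2-vx^2}{\ell^2},\qquad b(y)=\frac{(\ell+y)^2-y^2/v}{2},$$
and take $a=s$ and $r=b$. Direct expansion shows that
$$2\ell^2\{D(x,y)-s(x)b(y)\}=\Big(\sqrt v\,x(\ell+y)+\frac{y(\ell-x)}{\sqrt v}\Big)^2.$$
These functions are therefore admissible on any intervals where they are nonnegative, and in particular near zero. By (A.1),
$$c+Gsb-F^*=\Big(A+\frac{G(1-v)}2\Big)x^2+\Big(B+\frac{G(1-1/v)}2\Big)y^2-2Gxy+O_3.$$
Choose $v=\sqrt{(G+2A)/(G+2B)}$, and put $\Pi=\sqrt{(G+2A)(G+2B)}$. The quadratic part becomes
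$$\tfrac12(\Pi-G)(vx^2+y^2/v)-2Gxy,$$
which is positive definite when $\Pi>3G$. Thus (4.9) holds on sufficiently short intervals. ∎

For the second instance in Section 5.1, we have $\ell=3$, $G=2$, and $|x|,|y|\le1$. Take $v=4$ in the last construction. Then $s,b\ge0$, and
$$c+2sb-F^*=17x^2+0.85y^2-2xy(2+x)(1+y/8).$$
This is nonnegative because $|(2+x)(1+y/8)|\le27/8$ and $17\times0.85>(27/8)^2$. Theorem 4.2 gives a pure equilibrium.
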